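# PERISHABLE ONLINE INVENTORY CONTROL WITH LEARNED FEATURES: MINIMAX REGRET AND A $T^{3/5}$ BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the repeated newsvendor problem in which the demand noise depends on a fixed number $p$ of unobserved features of a $d$-dimensional context. Given an oracle that estimates the mean and the features with total squared error $\alpha$, Wen et al. (2025) obtain regret $\widetilde O(\sqrt{\alpha T}+\sqrt T)$ under a Fourier-decay condition. We determine how far this can be improved, with and without the oracle. Without it, take linear means and features, unit-norm contexts and parameters, a Lipschitz noise CDF and a bounded Lipschitz feature density. The minimax regret under Fourier decay is then $\widetilde\Theta(\min\{d^{1/4}\sqrt T,\,T^{3/5}\})$. We also find the rate in $d$ and $T$ for every Hölder smoothness $s\ge1$ of the CDF in the features. Its worst case over $d$ is $\widetilde\Theta(T^{3/5})$ for all $s\ge\max\{4,2p\}$. With an oracle of expected total squared error $\alpha\in[1,T]$, the minimax regret under Fourier decay is $\widetilde\Theta(\alpha^{2/3}T^{1/3}+\sqrt T)$. No margin condition is used. The lower bounds need $d\ge p+2$ and sufficiently large regularity constants, and the algorithms are not computationally efficient.

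## 1 INTRODUCTION

A seller of perishable goods should order a quantile of demand, and therefore needs to know how the context changes the shape of the demand distribution as well as its mean. Wen et al. (2025) model this by letting the noise depend on a low-dimensional feature $z_t\in\mathbb R^p$ of the context $x_t\in\mathbb R^d$. Their regret bound is $\widetilde O(\sqrt{\alpha T}+T^{\frac{p+1}{p+2}})$ for a Lipschitz noise CDF, and $\widetilde O(\sqrt{\alpha T}+p\sqrt T)$ under a condition stronger than infinite smoothness.

Both bounds assume that the decision-maker (DM) receives estimated features with total squared error about $\alpha$. This leaves two questions. Is $\sqrt{\alpha T}$ the true cost of those errors? What happens when nobody supplies the features? The second question arises already for the linear features $z_t=\beta^\top x_t$ of their synthetic experiments, where $z_t$ is given to the DM.

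The following sketch shows why smoothness does not make this problem easy. Suppose the best order switches from small to large as $z$ crosses zero. Features within distance $r$ of zero have probability about $r$, and a wrong order there costs about $r$. A unit vector $\beta$ can hide $r^{-2}$ signs, each of which moves some of these features across zero. Each sign is observed $Tr^3$ times, with information $r^2$ per observation. For $r\approx T^{-1/5}$ no sign can be learned, and the regret is $Tr^2=T^{3/5}$.

We make three contributions under the assumptions of Section 2. The matching lower bounds need $d\ge p+2$ and large enough regularity constants.

- For unknown linear means and features, the minimax regret under Fourier decay is $\widetilde\Theta(\min\{d^{1/4}\sqrt T,T^{3/5}\})$. The earlier bound gives $\sqrt{dT}$ even if an oracle with $\alpha=d$ is granted.
- In the same model we find the minimax regret, up to logarithms, for every Hölder smoothness $s\ge1$. The dependence on $d$ changes form at $s=4$. When $p\ge2$ and $s\le2p$, hiding the features costs at most logarithmic factors in any dimension.
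- With an oracle, the term $\sqrt{\alpha T}$ can be replaced by $T(\alpha/T)^{\min\{s/2,\,2/3\}}$, and the resulting bound is tight up to logarithms.

### 1.1 LITERATURE REVIEW

Feature-based inventory control was studied offline by Ban & Rudin (2019) and online by Ding et al. (2024). Han et al. (2026) combine nonparametric contextual demand with pricing and censoring. Our model comes from Wen et al. (2025), who state a lower bound only for perfectly observed features and Lipschitz noise. Our proofs do not use their theorems.

An unknown linear feature makes the problem an index model. Gaïffas & Lecué (2007) give regression rates in fixed dimension, and Kakade et al. (2011) give dimension-free guarantees for monotone links. The closest regret result is that of Ma & Cai (2025) for single-index bandits with rank-monotone responses and a nondegenerate design. There $d$ enters through a power of $d/T$. With unit-norm contexts we find a different dependence. For offline treatment choice with a noisy proxy, Opocher (2026) gives minimax bounds that are linear in the proxy's root mean squared error, like the term $\sqrt{\alpha T}$.

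Several of our tools are known. The reduction from quantiles to classifiers is due to Langford et al. (2006). We use the perceptron cover of Zhang (2002), transductive symmetrization (Vapnik, 1998), and the idea of controlling complexity by the mass near a decision boundary (Koltchinskii & Panchenko, 2002). Our volume estimate follows the polynomial-approximation approach of Yomdin & Comte (2004). The nonparametric exponent below is the usual one for classification. The exponent $2/3$ is familiar from comparison inequalities under a margin condition (Audibert & Tsybakov, 2007), whereas here it arises without one. The new ingredients are a hard instance concentrated near the switching set, and an algorithm that varies the precision of its features across that set.

**Notations** Constants $c,C>0$ depend only on $p$ and on the cost and regularity parameters of Section 2, never on $d$, $T$ or $\alpha$. The symbol $\asymp$ hides such constants. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ also hide a factor $(\log T)^C$. We assume $T\ge2$ and write $a^+=\max\{a,0\}$.

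## 2 PROBLEM SETUP

The pairs $(x_t,D_t)$ are i.i.d. with $D_t\in[0,1]$. In period $t$ the DM sees $x_t$, orders $c_t\in[0,1]$, and then sees $D_t$. Leftover stock perishes. For a fixed $\rho\in(0,1)$, the loss and regret are
$$\ell_t(c)=\mathbb E\big[(1-\rho)(c-D_t)^++\rho(D_t-c)^+\mid x_t\big],\qquad \mathsf{Reg}=\mathbb E\sum_{t=1}^T\big(\ell_t(c_t)-\min_c\ell_t(c)\big).$$
Demand is $D_t=\mu(x_t)+\epsilon_t$. Given $x_t$, the noise has mean zero and CDF $Q(\cdot;z_t)$, where $z_t=\phi(x_t)\in\mathbb R^p$. The maps $\mu,\phi,Q$ and the context distribution are unknown. We study two models.

**Hidden linear features** Here $\mu(x)=\theta_*^\top x$ and $\phi(x)=B_*x$, with $\|\theta_*\|_2\le1$ and $\|B_*\|_{\rm op}\le1$. There is no oracle.

**Oracle features** Here $\mu$ and $\phi$ are arbitrary. Before ordering, the DM receives estimates $\widehat\mu_t,\widehat z_t$. They are functions of $x_t$ and the past, possibly depending on the instance, and satisfy
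$$\mathbb E\sum_{t\le T}\big[(\widehat\mu_t-\mu(x_t))^2+\|\widehat z_t-z_t\|_2^2\big]\le\alpha,\qquad 1\le\alpha\le T.$$

Both models impose Assumption 1, together with either Assumption 2 or Assumption 3. The DM knows $T$ and the constants in these assumptions.

**Assumption 1** (Basic regularity). *For some $L\ge1$, $Q(u;z)$ is $L$-Lipschitz in $u\in\mathbb R$ and in $z\in\mathbb R^p$. Contexts have a density on the unit ball. Features lie in the unit ball and have an $L$-Lipschitz density $f_z\le L$.*

Let $\mathcal H(s,L)$ contain the functions on $\mathbb R^p$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, with those of top order $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

**Assumption 2** (Smoothness $s\in[1,\infty)$). *$Q(u;\cdot)\in\mathcal H(s,L)$ for every $u$.*

**Assumption 3** (Fourier decay, written $s=\infty$). *For some $\omega\in(0,1)$, the Fourier transforms of $f_z$ and of every $Q(u;\cdot)f_z$ are bounded at frequency $v$ by $C_{FT}\exp(-c_{FT}\|v\|_2^\omega)$.*

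Assumption 3 is Assumption 5 of Wen et al. (2025), imposed at all levels $u$. No instance has $\omega\ge1$, since $f_z$ would then be analytic and compactly supported.

Our rates involve $\mathsf R_s=T^{\frac{s+p}{2s+p}}$, with $\mathsf R_\infty=\sqrt T$, and
$$\mathsf P_s=\begin{cases}\min\{\sqrt{dT},\ T^{\frac{s+2}{2s+2}}\},&1\le s\le4,\\ \min\{\sqrt{dT},\ d^{\frac{s-4}{4s-6}}T^{\frac{s-1}{2s-3}},\ T^{3/5}\},&4<s<\infty,\\ \min\{d^{1/4}\sqrt T,\ T^{3/5}\},&s=\infty.\end{cases}$$

## 3 AN ALGORITHM ATTAINING THE MINIMAX RATE

For each level $u$, the algorithm predicts whether $Q(u;z_t)<\rho$, and it integrates these predictions into an order. Each prediction starts from a coarse guess of the features and refines it only where a wrong sign would be expensive. The lemmas of this section are proved in Appendix B.

### 3.1 FROM CLASSIFIERS TO ORDER QUANTITIES

**Lemma 3.1.** *Fix a period with loss $\ell$, mean $\mu$ and $L$-Lipschitz noise CDF $F$. Let $\widehat\mu\in[0,1]$ and $G_u=F(u+\widehat\mu-\mu)-\rho$. Let $\pi_u\in[0,1]$ and $\bar\pi_u\in\{0,1\}$ be measurable in $u$. If $c$ is the projection of $\widehat\mu-1+\int_{-1}^1\pi_u\,du$ onto $[0,1]$, then*
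$$\ell(c)-\min\ell\le\int_{-1}^1(\pi_u-\bar\pi_u)G_u\,du+2\int_{-1}^1|F(u)-\rho|\,\mathbb 1\big[\bar\pi_u\ne\mathbb 1[F(u)<\rho]\big]du+4L(\widehat\mu-\mu)^2 .$$

We call the two integrals the estimation term and the approximation term.

### 3.2 WHERE PRECISE FEATURES MATTER

For $s<\infty$, put $g_u=Q(u;\cdot)-\rho$ and $\mathcal K=\mathcal H(s,L+1)$. For $s=\infty$, put $g_u=(Q(u;\cdot)-\rho)f_z$, and let $\mathcal K$ contain the real, continuous, integrable functions whose Fourier transform is bounded by $2C_{FT}\exp(-c_{FT}\|v\|_2^\omega)$.

In both cases $g_u\in\mathcal K$. Moreover, $g_u(z)$ has the sign of $Q(u;z)-\rho$ whenever $f_z(z)>0$, and
$$|Q(u;z)-\rho|\,f_z(z)\le L|g_u(z)|.\tag{1}$$
Fix a constant $\Lambda$ such that every $g\in\mathcal K$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

For $r\in(0,1]$, let $\Gamma(r)=r\mathbb Z^p\cap[-2,2]^p$. Call $v\in\Gamma(r)$ *$(r,\tau)$-active* for $g$ if the cube $v+[-r,r]^p$ contains both a zero of $g$ and a point where $|g|>\tau$. Let $U(g,r,\tau)$ be the union of the cubes of active points.

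**Lemma 3.2.** *There is a constant $C_1\ge2\Lambda$ such that, for all $g\in\mathcal K$ and $r\in(0,1]$:*

*(a) $U(g,r,C_1r)$ is empty.*

*(b) If $s<\infty$ and $r\le H\le1$, then $\operatorname{vol}U(g,r,C_1rH^{s-1})\le C(r/H)\log(2/r)$.*

*(c) If $s=\infty$, then $\operatorname{vol}U(g,r,1/T)\lesssim r\log(2/r)$.*

*For $\nu\in[1/T,1]$, there is also a $\nu$-net $\mathcal G\subset\mathcal K$ in the supremum norm on $[-3,3]^p$, with $\log|\mathcal G|\le C\nu^{-p/s}$ if $s<\infty$ and $\log|\mathcal G|\lesssim1$ if $s=\infty$.*

The next lemma gives the cost of describing linear features to precision $r$.

**Lemma 3.3.** *Let $S$ be a set of at most $T$ points in the unit ball of $\mathbb R^d$. There is a family $\mathcal V(r)$ of maps $S\to\Gamma(r)$, depending only on $S$ and $r$, with*
$$\log|\mathcal V(r)|\le C\min\{d,r^{-2}\}\log(2T/r),$$
*such that each $B$ with $\|B\|_{\rm op}\le1$ has a $v\in\mathcal V(r)$ satisfying $\max_{x\in S}\|v(x)-Bx\|_\infty\le r$.*

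### 3.3 ALGORITHM

Set $\nu=\max\{\mathsf R_s,\mathsf P_s\}/T\in[T^{-1/2},1]$, and let $\mathcal G$ be the $\nu$-net of Lemma 3.2. We use scales $j=0,\dots,J$.

If $s<\infty$, choose $a=2^{-J}\in(\nu^{1/s}/2,\nu^{1/s}]$ and put
$$H_j=2^ja,\qquad r_j=2^{-j(s-2)^+/2}a,\qquad m_j=r_j/H_j,\qquad\tau_j=C_1r_jH_j^{s-1}.$$
If $s=\infty$, choose $2^{-J}\in(\sqrt\nu/2,\sqrt\nu]$ and put $r_j=m_j=2^{-j}$. Let $\tau_j=1/T$ for $j<J$ and $\tau_J=C_1r_J$.

In both cases $J=O(\log T)$, the $r_j$ are nonincreasing, and $m_j\ge r_j\ge c/T$. Write $U_j(g)=U(g,r_j,\tau_j)$. Direct substitution and Lemma 3.2 give, for a known $\kappa\lesssim1$,
$$m_0=1,\quad m_{j-1}\le Cm_j,\quad\tau_jm_j\le C\nu,\quad\operatorname{vol}U_j(g)\le\kappa m_j,\quad U_J(g)=\emptyset.\tag{2}$$

Let $S$ be a set of $2n$ contexts. A *cascade* consists of $g\in\mathcal G$ and maps $v_j\in\mathcal V(r_j)$ for $0\le j\le J$. Starting from $S_0=S$ and $\pi^{(-1)}=0$, define
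$$\pi^{(j)}(x)=\begin{cases}\mathbb 1[g(v_j(x))<0],&x\in S_j,\\ \pi^{(j-1)}(x),&x\notin S_j,\end{cases}\qquad S_{j+1}=\{x\in S_j: v_j(x)\text{ is }(r_j,\tau_j)\text{-active for }g\}.$$
The output of the cascade is $\pi^{(J)}$. The cascade is *admissible* if
$$|S_j|\le n_j:=4L\kappa m_{j-1}n+2\log T\qquad(1\le j\le J).$$
Let $\Pi(S)$ consist of the zero function and the outputs of admissible cascades. Thus expensive descriptions of the features may affect only a few contexts.

**Algorithm 1: Ordering with feature cascades.** Order arbitrarily for $t\le2$. For $t\ge3$, put $n=\lfloor t/3\rfloor$ and do the following.

1. Run averaged projected stochastic gradient descent for squared loss over the unit ball on periods $1,\dots,n$. Let $\widehat\mu(\cdot)$ be the resulting linear predictor, clipped to $[0,1]$.
2. Relabel periods $t-2n+1,\dots,t$ as $1,\dots,2n$, so that $x_{2n}$ is the current context. Let $S=\{x_1,\dots,x_{2n}\}$ and $Y_{i,u}=\mathbb 1[D_i\le\widehat\mu(x_i)+u]-\rho$.
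3. For $u\in[-1,1]$, let $\widehat\pi_u$ be the average of all minimizers of $\sum_{i\le n}\pi(x_i)Y_{i,u}$ over $\pi\in\Pi(S)$.
4. Order the projection of $\widehat\mu(x_{2n})-1+\int_{-1}^1\widehat\pi_u(x_{2n})\,du$ onto $[0,1]$.

### 3.4 REGRET UPPER BOUND ANALYSIS

**Theorem 1.** *With hidden linear features, Assumption 1 and smoothness $s\in[1,\infty]$, Algorithm 1 has $\mathsf{Reg}=\widetilde O(\mathsf R_s+\mathsf P_s)$.*

*Proof.* Fix $t\ge3$. The points of $S$ are almost surely distinct. The standard guarantee for stochastic gradient descent (Hazan, 2016) bounds the expected excess squared loss in step 1 by $Cn^{-1/2}$, in any dimension. Since the noise has conditional mean zero, the last term of Lemma 3.1 has expectation at most $Cn^{-1/2}$. From now on we condition on $\widehat\mu$.

Let $\widetilde g_u$ be the first element of $\mathcal G$ within $\nu$ of $g_u$. As a function of the set $S$, choose maps $v_j\in\mathcal V(r_j)$ that approximate $B_*$ as in Lemma 3.3. Let $\bar\pi_u$ be the output of the resulting cascade. For this cascade,
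$$x\in S_j\ \Longrightarrow\ B_*x\in U_{j-1}(\widetilde g_u)\qquad(j\ge1).\tag{3}$$
Hence $|S_j|$ is at most a binomial variable $X$ with $2n$ trials and success probability at most $L\kappa m_{j-1}$. Since $\mathbb Ee^X\le\exp(4L\kappa m_{j-1}n)$, the cascade is admissible with probability at least $1-JT^{-2}$.

**Approximation term.** Let $x=x_{2n}$ and $z=B_*x$, and let $j\le J$ be the last index with $x\in S_j$. Then $v_j(x)$ is inactive and its cube contains $z$. If $\bar\pi_u(x)\ne\mathbb 1[\widetilde g_u(z)<0]$, this cube contains a zero of $\widetilde g_u$, so $|\widetilde g_u(z)|\le\tau_j$. If $\mathbb 1[\widetilde g_u(z)<0]\ne\mathbb 1[g_u(z)<0]$, then $|g_u(z)|\le\nu$. By (3), the event $\bar\pi_u(x)\ne\mathbb 1[g_u(z)<0]$ therefore implies
$$|g_u(z)|\le\Psi_u(z):=\nu+\tau_0+\sum_{j=1}^J\tau_j\mathbb 1[z\in U_{j-1}(\widetilde g_u)].$$
The function $\Psi_u$ does not depend on the data. By (1) and (2), the expected integrand of the approximation term is at most $L\int_{\|z\|_2\le1}\Psi_u\lesssim\nu$.

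**Estimation term.** Neither $\widehat\pi_u$ nor $\bar\pi_u$ uses $D_{n+1},\dots,D_{2n}$, and both are unchanged when periods $n+1,\dots,2n$ are permuted. The expected integrand therefore equals
$$\frac1n\,\mathbb E\sum_{i>n}(\widehat\pi_u-\bar\pi_u)(x_i)Y_{i,u}.\tag{4}$$
Define $Z(\pi)=\sum_{i\le n}\big(\pi(x_{n+i})Y_{n+i,u}-\pi(x_i)Y_{i,u}\big)$. When $\bar\pi_u\in\Pi(S)$, step 3 shows that the sum in (4) is at most $2\max_{\pi\in\Pi(S)}|Z(\pi)|$. The remaining event contributes at most $JT^{-2}$ to (4).

Swapping periods $i$ and $n+i$ preserves both the joint law and $S$. We may thus multiply the summands of $Z$ by independent uniform signs and condition on the data.

Write the output of an admissible cascade as $\sum_j(\pi^{(j)}-\pi^{(j-1)})$. The $j$-th increment is bounded by one and supported on at most $n_j$ points, where $n_0=2n$. Its coefficient vector in $Z$ has squared norm at most $2n_j$. There are at most $M_j=|\mathcal G|\prod_{i\le j}|\mathcal V(r_i)|$ such increments. The maximal inequality for sub-Gaussian variables gives
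$$\mathbb E\max_{\pi\in\Pi(S)}|Z(\pi)|\le\sum_j\sqrt{4n_j\log(2M_j)}\lesssim\sum_j\sqrt{(m_jn+1)\big(\log|\mathcal G|+\min\{d,r_j^{-2}\}\big)}.$$

**Summation.** Apply Lemma 3.1 and sum over $t$. Since $m_jT\ge c$,
$$\mathsf{Reg}\lesssim T\nu+\sqrt{T(1+\log|\mathcal G|+\mathcal C)},\qquad\mathcal C=\max_jm_j\min\{d,r_j^{-2}\}.$$
The inequality $T\nu\ge\mathsf R_s$ gives $1+\log|\mathcal G|\lesssim T\nu^2$. For $\mathcal C$ we use the following bounds, each valid up to a constant.

| Smoothness | Bound on $\mathcal C$ | The bound is at most $T\nu^2$ if $T\nu$ is at least |
|---|---|---|
| any | $d$ | $\sqrt{dT}$ |
| $s\le4$ | $\nu^{-2/s}$ | $T^{\frac{s+2}{2s+2}}$ |
| $4<s\le\infty$ | $\nu^{-1/2}$ | $T^{3/5}$ |
| $4<s<\infty$ | $d^{\frac{s-4}{2s-4}}\nu^{-\frac1{s-2}}$ | $d^{\frac{s-4}{4s-6}}T^{\frac{s-1}{2s-3}}$ |
| $s=\infty$ | $\sqrt d$ | $d^{1/4}\sqrt T$ |

The first row follows from $m_j\le1$. For finite $s$, the quantity $m_jr_j^{-2}=1/(r_jH_j)$ is largest at $j=0$ when $s\le4$, and at $j=J$ when $s>4$. These values are $a^{-2}$ and $a^{-s/2}$, which gives the next two rows.

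For the fourth row, put $\vartheta=s/(s-2)\in(1,2)$. Then $m_j=(r_j/a)^\vartheta$ and $\min\{d,r_j^{-2}\}\le d^{1-\vartheta/2}r_j^{-\vartheta}$. For $s=\infty$, use $\min\{dr_j,1/r_j\}\le\min\{\sqrt d,1/r_J\}$.

Since $T\nu\ge\mathsf P_s$, one of the applicable rows gives $\mathcal C\le CT\nu^2$. Hence $\mathsf{Reg}\lesssim T\nu$. $\square$

### 3.5 THE COST OF AN IMPERFECT ORACLE

The same volume estimate limits the harm that oracle errors can do. The proof is in Appendix C.

**Theorem 2.** *With oracle features, Assumption 1 and smoothness $s\in[1,\infty]$, a policy that does not know $\alpha$ achieves*
$$\mathsf{Reg}=\widetilde O\big(\mathsf R_s+T(\alpha/T)^{\min\{s/2,\,2/3\}}\big).$$

At $s=1$ this is the rate in Theorem 1 of Wen et al. (2025). At $s=\infty$ it replaces the term $\sqrt{\alpha T}$ of their Theorem 2 by $\alpha^{2/3}T^{1/3}$. Regret $\widetilde O(\sqrt T)$ then holds for all $\alpha\le T^{1/4}$, whereas their bound gives it only for polylogarithmic $\alpha$.

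## 4 MINIMAX REGRET LOWER BOUND

Neither upper bound can be improved beyond logarithmic factors. The proof is in Appendix A.

**Theorem 3** (Lower bound). *Let $d\ge p+2$ and $s\in[1,\infty]$. Suppose $L$, and also $C_{FT}$ and $1/c_{FT}$ when $s=\infty$, exceed a threshold depending only on $p$, $\rho$ and $s$ or $\omega$. Over instances satisfying Assumption 1 with smoothness $s$, every policy has worst-case regret at least*

*(i) $c(\mathsf R_s+\mathsf P_s)$ with hidden linear features;*

*(ii) $c\big(\mathsf R_s+T(\alpha/T)^{\min\{s/2,2/3\}}\big)$ with oracle features, where the worst case includes the oracle.*

*Both bounds hold with a known mean. The bound $c\mathsf R_s$ holds even if the features are also known.*

Maximizing over $d$ in Theorems 1 and 3 gives the dimension-free rate.

**Corollary 4.** *Under the conditions of Theorem 3, let $p'=\max\{p,2\}$. The supremum over $d$ of the minimax regret with hidden linear features is*
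$$\widetilde\Theta\Big(T^{\max\left\{\frac{s+p'}{2s+p'},\ \frac35\right\}}\Big),$$
*where the exponent is $3/5$ for $s=\infty$.*

For $p\ge2$ and $s\le2p$, this matches the lower bound for known features. Beyond $s=2p'$, additional smoothness does not lower the exponent. Algorithm 1 uses exhaustive search, and we leave open whether its rates can be attained in polynomial time.

## A PROOFS FOR THE LOWER BOUND IN SECTION 4

### A.1 A MEAN-PRESERVING NOISE FAMILY

As in Wen et al. (2025) and earlier newsvendor lower bounds, we use a CDF with a flat part near height $\rho$. We perturb it without changing its mean.

Let $F_0$ have density $16\rho$ on $[-\frac18,-\frac1{16}]$ and $16(1-\rho)$ on $[\frac1{16},\frac18]$. Let $\chi$ be the even function that equals $1$ on $[0,\frac1{16}]$, equals $-\frac52$ at $\frac3{32}$, vanishes on $[\frac18,\infty)$, and is linear in between. Then $\int\chi=0$ and $|\chi'|\le112$.

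For $|\gamma|\le\gamma_0:=\min\{\rho,1-\rho\}/14$, the function $F_\gamma=F_0+\gamma\chi$ is a CDF whose density is between $\frac12$ and $\frac32$ times that of $F_0$. All these laws have the same mean $\mu_0\in[-\frac18,\frac18]$. Bounding KL by the chi-square divergence gives $\mathrm{KL}(F_\gamma\|F_{\gamma'})\le C(\gamma-\gamma')^2$.

In every instance below, the context has an independent coordinate $x^0$ that is uniform on $[\frac14,\frac12]$, and
$$\mu(x)=x^0,\qquad Q(u;z)=F_{\gamma(z)}(u+\mu_0)$$
for some function $\gamma$. The noise has mean zero and $D\in[0,1]$. The loss is convex, with slope $\gamma(z)$ within distance $\frac1{16}$ of $\bar c=x^0-\mu_0$. Hence ordering $c\ge\bar c$ when $\gamma(z)>0$, or $c<\bar c$ when $\gamma(z)<0$, has regret at least $|\gamma(z)|/16$.

The next lemma is Assouad's argument (Tsybakov, 2009).

**Lemma A.1.** *Consider such instances indexed by $\sigma\in\{\pm1\}^k$, with a common context law. Let $\gamma_\sigma(x)$ be the value of $\gamma$ at context $x$. Suppose there are disjoint sets $E_1,\dots,E_k$ and a sign function $\xi$ such that $\sigma_i\xi(x)\gamma_\sigma(x)\ge\gamma_*>0$ on $E_i$ for every $\sigma$. Suppose also that $T\,\mathbb E(\gamma_\sigma(x)-\gamma_{\sigma'}(x))^2$ is at most a sufficiently small constant whenever $\sigma,\sigma'$ differ in one coordinate. Then every policy has regret at least $T\gamma_*\mathbb P(\bigcup_iE_i)/64$ on some instance.*

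*Proof.* For neighboring instances, the laws of the past have KL divergence at most $1/2$, hence total variation distance at most $1/2$. The current context is independent of the past. Given $x_t\in E_i$, the side of $\bar c$ on which the policy orders defines a test of $\sigma_i$. For uniform $\sigma$, this test errs with probability at least $1/4$. Each error costs at least $\gamma_*/16$. $\square$

We also need a smooth feature density, for which we use the classical infinite convolution. If $s<\infty$, set $\omega=\frac12$. Let $f_0$ be the density of $p$ independent copies of $\sum_{l\ge1}V_l$, where the $V_l$ are independent and uniform on $[-bl^{-1/\omega},bl^{-1/\omega}]$. Choose $b>0$ so that $f_0$ is supported in the ball of radius $\frac14$.

At frequency $v\in\mathbb R$, the first $\lfloor(b|v|/2)^\omega\rfloor$ factors of the characteristic function have modulus at most $\frac12$. Thus the Fourier transform of $f_0$ is bounded by $Ce^{-c\|v\|_2^\omega}$, and $f_0$ is smooth. Its factors are symmetric and unimodal, so $f_0\ge c_0>0$ on some cube $[-2a_0,2a_0]^p$.

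### A.2 PROOF OF $\Omega(\mathsf P_s)$

Put $d'=d-p-1\asymp d$.

**Lemma A.2.** *Let $k\in\{1,\dots,d'\}$ and $0<r\le H\le1$ satisfy $kr^2\le1$ and $k\le Tr^3H^{2s-3}$. For $s=\infty$, require $H=1$ and read all powers of $H$ as $1$. Then the minimax regret with hidden linear features is at least $c\sqrt{Tkr/H}$.*

*Proof.* For small constants $c_1\le\min\{a_0,\frac18\}$ and $c_2\le\gamma_0$, set
$$\delta=c_1r,\qquad m=\delta/H,\qquad A=c_2\sqrt{kH^3/(Tr^3)}\le c_2H^s,\qquad\gamma(z)=A\sin(z_1/H).$$
Here $z_1$ is the first coordinate of $z$. Consider the union of strips
$$W=\{y\in[-a_0,a_0]^p:\operatorname{dist}(y_1,2\pi H\mathbb Z)\le\delta/4\},\qquad\operatorname{vol}W\asymp m.$$

Draw $(y,w)\in\mathbb R^p\times\mathbb R^{d'}$ as follows. Each value $w\in\{\pm e_1,\dots,\pm e_k\}$ carries the sub-density $\frac{c_0}{2k}\mathbb 1_W(y)$. The value $w=0$ carries the sub-density
$$f_0(y)-\tfrac{c_0}2\big[\mathbb 1_W(y-\delta e_1)+\mathbb 1_W(y+\delta e_1)\big]\ge0.$$
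The total mass is one. Pad $\sigma\in\{\pm1\}^k$ with zeros to length $d'$. The subtracted mass is exactly restored by the shifted strips, so $y+\delta(\sigma^\top w)e_1$ has density $f_0$ for every $\sigma$.

To give the context a density, let $\zeta$ be independent and uniform on the $\ell_1$-ball of radius $1/(4T)$ in $\mathbb R^{d'}$. Define
$$x=\big(x^0,\ 2y,\ (w+\zeta)/4\big),\qquad z=B_\sigma x=y+\delta\,\sigma^\top(w+\zeta)\,e_1 .$$

**The instances are valid.** The law of $x$ does not depend on $\sigma$, and $\|x\|_2\le1$. Also $\|B_\sigma\|_{\rm op}\le\frac12+4\delta\sqrt k\le1$. The density of $z$ is $f_0$ convolved with a probability measure, so it inherits the supremum, Lipschitz and Fourier bounds of $f_0$. Since $A\le c_2H^s$ and $H\le1$, Assumption 1 holds, and so does Assumption 2 when $s<\infty$. When $s=\infty$, multiplication by $\sin z_1$ shifts frequencies by $\pm e_1$. As $\|v\pm e_1\|_2^\omega\ge\|v\|_2^\omega-1$, Assumption 3 holds.

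**The signs matter.** The context determines $w$. Put $E_i=\{w=\pm e_i\}$ and $\xi=w_i$ on $E_i$, so that $\mathbb P(\bigcup_iE_i)\asymp m$. On $E_i$,
$$z_1/H\in2\pi\mathbb Z+m\sigma_i\xi+[-m/2,m/2].$$
Since $m\le\frac18$, we get $\sigma_i\xi\gamma(z)\ge Am/4$.

**The signs cannot be learned.** Flipping $\sigma_i$ changes $\gamma(z)$ by at most $2Am|w_i+\zeta_i|$. Therefore
$$T\,\mathbb E(\gamma_\sigma-\gamma_{\sigma'})^2\le CTA^2m^2\big(m/k+T^{-2}\big)\le Cc_2^2.\tag{5}$$
For small $c_2$, Lemma A.1 gives regret at least $cTAm^2\asymp\sqrt{Tkr/H}$. $\square$

Apply Lemma A.2 with $k=\lfloor K\rfloor$ and $r=K^{-1/2}$ for a real $K\in[1,d']$. Its conditions hold if $K^{-1/2}\le H\le1$ and $K^{5/2}\le TH^{2s-3}$. The resulting bound is $cK^{1/4}\sqrt{T/H}$.

- If $s\le4$, or if $4<s<\infty$ and $d'\le T^{1/(s+1)}$, take $K=\min\{d',T^{1/(s+1)}\}$ and $H=K^{-1/2}$. The bound is $c\sqrt{KT}$.
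- If $4<s<\infty$ and $d'>T^{1/(s+1)}$, take $K=\min\{d',T^{2/5}\}$ and $H=(K^{5/2}/T)^{1/(2s-3)}$. Here $H\ge K^{-1/2}$ because $K^{s+1}\ge T$. The bound is $cK^{\frac{s-4}{4s-6}}T^{\frac{s-1}{2s-3}}$, which equals $cT^{3/5}$ at $K=T^{2/5}$.
- If $s=\infty$, take $K=\min\{d',T^{2/5}\}$ and $H=1$. The bound is $cK^{1/4}\sqrt T$.

In each case the regret is at least $c\mathsf P_s$.

### A.3 PROOF OF $\Omega(\mathsf R_s)$

Take $x=(x^0,2y,\zeta/4)$ with $y\sim f_0$, and let the feature $z=y$ be known.

For $s<\infty$, put $H=T^{-1/(2s+p)}$ and choose $k\asymp H^{-p}$ disjoint cubes of side $a_0H$ in $[-a_0,a_0]^p$. Let $\varphi_i$ be a rescaled copy of a fixed smooth bump, supported inside cube $i$ and equal to one on its concentric half $E_i$. Put $\gamma_\sigma=c_2H^s\sum_i\sigma_i\varphi_i$. These functions have uniformly bounded Hölder norm, and neighbors satisfy $T\,\mathbb E(\gamma_\sigma-\gamma_{\sigma'})^2\le Cc_2^2TH^{2s+p}=Cc_2^2$. Lemma A.1 gives regret at least $cTH^s=c\mathsf R_s$.

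For $s=\infty$, apply Lemma A.1 with $k=1$ and the constant functions $\gamma_\sigma=c_2\sigma/\sqrt T$. These instances belong to both models. Together with Section A.2, this proves part (i).

### A.4 PROOF OF THE ORACLE BOUND

Draw $(y,w)$ as in Lemma A.2, now with $k=T$, $w\in\mathbb R^k$ and $A=c_2H^s$. The feature map may be nonlinear, so we can encode $w$ in $d'$ coordinates. Let $x=(x^0,2y,w')$, where $w'$ is uniform on one of $2k+1$ disjoint balls inside the ball of radius $\frac12$ in $\mathbb R^{d'}$, one for each value of $w$.

Put $z=y+\delta(\sigma^\top w)e_1$, which has density $f_0$. The oracle returns $\widehat\mu=x^0$ and $\widehat z=y$, and so reveals nothing beyond $x$. Its expected total squared error is
$$T\delta^2\,\mathbb P(w\ne0)\le Cc_1^3\,Tr^3/H.$$
For small $c_1$, this is at most $\alpha$ whenever $r^3/H=\alpha/T$.

Inequality (5) still holds because $k=T$. The regret is therefore at least $cTAm^2\asymp TH^{s-2}r^2$. The choice $H=1$ and $r=(\alpha/T)^{1/3}$ gives $cT(\alpha/T)^{2/3}$. For $s<\infty$, the choice $r=H=(\alpha/T)^{1/2}$ gives $cT(\alpha/T)^{s/2}$. With Section A.3, this proves part (ii). $\square$

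## B LEMMAS FOR THE UPPER BOUND

### B.1 PROOF OF LEMMA 3.1

Extend $\ell$ to $\mathbb R$. Then $\ell'(\widehat\mu+u)=G_u$, and projection onto $[0,1]$ does not increase $\ell$. Let $q=-1+\int_{-1}^1\pi_u\,du$. Since $G$ is nondecreasing, $(\pi_u-\mathbb 1[u<q])(G_u-G_q)\ge0$. Integrating gives $\int_{-1}^qG_u\,du\le\int_{-1}^1\pi_uG_u\,du$. Also $\min\ell-\ell(\widehat\mu-1)=\int_{-1}^1\min\{G_u,0\}\,du$. Hence
$$\ell(c)-\min\ell\le\int_{-1}^1(\pi_u-\bar\pi_u)G_u\,du+\int_{-1}^1|G_u|\,\mathbb 1\big[\bar\pi_u\ne\mathbb 1[G_u<0]\big]du.$$

Put $e=\widehat\mu-\mu$ and $\gamma=F-\rho$, and let $\bar\gamma$ be $\gamma$ clipped to $[-2L|e|,2L|e|]$. We claim that the last integrand is at most
$$2|\gamma(u)|\,\mathbb 1\big[\bar\pi_u\ne\mathbb 1[\gamma(u)<0]\big]+|\bar\gamma(u+e)-\bar\gamma(u)|.$$
If $|\gamma(u)|>L|e|$, then $G_u=\gamma(u+e)$ has the sign of $\gamma(u)$, and $|G_u|\le2|\gamma(u)|$. Otherwise neither value is clipped. In that case, use $|G_u|\le|G_u-\gamma(u)|$ if $\mathbb 1[G_u<0]\ne\mathbb 1[\gamma(u)<0]$, and the triangle inequality if the two indicators agree. This proves the claim.

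Finally, $\bar\gamma$ is monotone with total variation at most $4L|e|$, so $\int_{\mathbb R}|\bar\gamma(u+e)-\bar\gamma(u)|\,du\le4Le^2$. $\square$

### B.2 PROOF OF LEMMA 3.2

**Lemma B.1.** *Let $g\in C^1(\mathbb R^p)$ with $|g|\le\Lambda$, and let $0<r\le H\le1$, $\eta>0$ and $N\ge1$. Suppose that on every axis-parallel cube of side $2H$ in $[-3,3]^p$, each $\partial_ig$ is within $\eta$ of a polynomial of degree at most $N$. Then for $\tau\ge28pr\eta$,*
$$\operatorname{vol}U(g,r,\tau)\le CN^{2p+1}\,\frac rH\,\log\Big(1+\frac\Lambda{r\eta}\Big).$$

*Proof.* We bound the integral of
$$\Phi=\sum_{i=1}^p\frac{(|\partial_ig|-2\eta)^+}{|g|+r\eta}$$
from above and from below.

Take a segment in $[-3,3]^p$ of length at most $2H$, parallel to axis $i$, and let $\psi$ be a polynomial within $\eta$ of $\partial_ig$ on it. The $i$-th summand vanishes where $|\psi|\le\eta$. The rest of the segment consists of at most $2N+1$ intervals, and $g$ is monotone on each. Each interval contributes at most $\int_{-\Lambda}^\Lambda dy/(|y|+r\eta)$. By Fubini's theorem,
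$$\int_{[-3,3]^p}\Phi\le\frac{CN}H\log\Big(1+\frac\Lambda{r\eta}\Big).\tag{6}$$

Now let $I$ be the cube of an active point. Put $\lambda=\max_i\max_I|\partial_ig|$, and let $i$ attain the maximum. Since $I$ contains a zero, $|g|\le2pr\lambda$ on $I$. Activity then gives $\lambda\ge\tau/(2pr)\ge14\eta$.

Let $\psi$ approximate $\partial_ig$ on $I$, so that $\max_I|\psi|\ge\lambda-\eta$. Markov's inequality for polynomials bounds each partial derivative of $\psi$ on $I$ by $N^2\max_I|\psi|/r$. Hence $|\psi|\ge(\lambda-\eta)/2$ on a subcube of side $r/(2pN^2)$. On that subcube,
$$|\partial_ig|-2\eta\ge\lambda/4,\qquad|g|+r\eta\le3pr\lambda.$$
It follows that $\int_I\Phi\ge cN^{-2p}r^{p-1}$.

Every point lies in at most $3^p$ of the cubes, and each cube has volume $(2r)^p$. Comparison with (6) finishes the proof. $\square$

We now prove Lemma 3.2. Part (a) follows from the Lipschitz bound, and it implies (b) for $s=1$. For $1<s<\infty$, Taylor's theorem lets us apply Lemma B.1 with $N=\lceil s\rceil$ and $\eta=CH^{s-1}$. This gives (b). The net bound for finite $s$ is the classical entropy bound for Hölder balls (Kolmogorov & Tikhomirov, 1961).

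Let $s=\infty$ and $\eta\in(0,1)$. In the Fourier inversion formulas for $g$ and $\partial_ig$, frequencies with $\|v\|_2>V:=C\log^{1/\omega}(2/\eta)$ contribute at most $\eta/2$. For the other frequencies, replace the complex exponential by its Taylor polynomial of degree $N$. On $[-3,3]^p$, the additional error is at most $C(3\sqrt p\,V)^{N+1}/(N+1)!$. This is at most $\eta/2$ for some $N=O(V)$. Taking real parts, $g$ and each $\partial_ig$ are within $\eta$ of real polynomials of degree $N$.

Lemma B.1 with $H=1$ and $\eta=1/(28pT)$ now gives (c). For the net, take $\eta=\nu/4$. The approximating polynomials lie in a bounded ball of a space of dimension at most $(N+1)^p$. A volumetric cover of this ball gives a $\nu/2$-cover of $\mathcal K$ of logarithmic size at most $(N+1)^p\log(C/\nu)$. Choosing a member of $\mathcal K$ from each nonempty covering set gives the $\nu$-net. $\square$

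### B.3 PROOF OF LEMMA 3.3

It suffices to approximate $\beta^\top x$ within $r/2$ on $S$ for each row $\beta$ of $B$. We then round to the nearest multiple of $r$ and discard maps whose range leaves $[-2,2]^p$.

If $d\le r^{-2}$, use an $r/2$-net of the unit ball, of size at most $(5/r)^d$. Otherwise start from $\widetilde\beta=0$. While some $x\in S$ has $|(\beta-\widetilde\beta)^\top x|>r/2$, add $\pm(r/2)x$ to $\widetilde\beta$, with the sign of this inner product. Each step lowers $\|\beta-\widetilde\beta\|_2^2$ by at least $r^2/4$. There are therefore at most $4/r^2$ steps, and at most $(2T+1)^{4/r^2}$ possible outcomes. $\square$

## C PROOF OF THEOREM 2

Project $\widehat\mu_t$ onto $[0,1]$ and $\widehat z_t$ onto the unit ball, which does not increase their errors. Write $\delta_t=\|\widehat z_t-z_t\|_2$ and $q_u=Q(u;\cdot)-\rho$.

We use a finite family $\mathcal E$ of functions, specified below. At level $u$, the expert $\widetilde q\in\mathcal E$ predicts $\mathbb 1[\widetilde q(\widehat z_t)<0]$. Its loss is this prediction multiplied by $\mathbb 1[D_t\le\widehat\mu_t+u]-\rho$. Run exponential weights separately at each level, let $\pi_{t,u}$ be the weighted mean prediction, and order as in Lemma 3.1.

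Exponential weights has regret $O(\sqrt{T\log|\mathcal E|})$ against every expert (Cesa-Bianchi & Lugosi, 2006). Choose a comparator $\widetilde q_u\in\mathcal E$ for each $u$, and let $\mathcal M_{t,u}$ be the event $\mathbb 1[\widetilde q_u(\widehat z_t)<0]\ne\mathbb 1[q_u(z_t)<0]$. Lemma 3.1 gives
$$\mathsf{Reg}\le C\sqrt{T\log|\mathcal E|}+4L\alpha+2\int_{-1}^1\sum_t\mathbb E\big[|q_u(z_t)|\mathbb 1_{\mathcal M_{t,u}}\big]du.\tag{7}$$
For any $\nu>0$, inequality (1) shows that periods with $|g_u(z_t)|\le2\nu$ contribute $O(T\nu)$ to the integral. We bound the contribution of the other periods at a fixed $u$.

### C.1 FINITE SMOOTHNESS

Take $\nu=\mathsf R_s/T$ and let $\mathcal E$ be the $\nu$-net of Lemma 3.2. The first term of (7) is then $O(\mathsf R_s)$. Let the comparator $\widetilde q$ be the first net element within $\nu$ of $q_u=g_u$. Write $\Delta(z)$ for the $\ell_\infty$-distance from $z$ to the zero set of $\widetilde q$.

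Suppose $\mathcal M_{t,u}$ occurs and $|q_u(z_t)|>2\nu$. Then $|\widetilde q(z_t)|>\nu$, $|q_u(z_t)|\le2|\widetilde q(z_t)|$ and $\Delta(z_t)\le\delta_t$. For any $\lambda\ge2\Lambda$, it follows that
$$|q_u(z_t)|\le2\lambda\delta_t^2+2|\widetilde q(z_t)|\,\mathbb 1[z_t\in E],\qquad E=\big\{\|z\|_2\le1:|\widetilde q(z)|>\max\{\nu,\lambda\Delta(z)^2\}\big\}.$$

Since $|\widetilde q|\le\Lambda\Delta$, we have $\nu/\Lambda<\Delta<\frac12$ on $E$. Split $E$ into $O(\log^2T)$ classes on which $r/4<\Delta\le r/2$ and $\tau<|\widetilde q|\le2\tau$, with $r$ and $\tau$ powers of two. A nonempty class satisfies $r\le1$ and $\lambda r^2/32<\tau<\Lambda r$. It lies in $U(\widetilde q,r,\tau)$, because the grid point nearest to any of its points is active.

Let $s'=\min\{s,4/3\}$. We claim that the class has volume $\lesssim(r^{s'}/\tau)^{2/(2-s')}$. For $s'=1$ this is immediate from $\tau<\Lambda r$. For $s'>1$, put $H=(\tau/(C_1r))^{1/(s'-1)}\le1$, so that $\tau\ge C_1rH^{s-1}$. Use Lemma 3.2(b) if $H\ge r$, and the volume of the unit ball otherwise. The volume is then
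$$\lesssim\min\{1,r/H\}\le(r/H)^{\frac{2(s'-1)}{2-s'}}\asymp(r^{s'}/\tau)^{\frac2{2-s'}}.$$
The middle step holds because its exponent lies in $[0,1]$ for $s'\le4/3$.

Multiplying by $2\tau$ and using $r^2/\tau<32/\lambda$ gives $\int_E|\widetilde q|f_z\lesssim\lambda^{-s'/(2-s')}$. The integral in (7) is therefore
$$\lesssim T\nu+\lambda\alpha+T\lambda^{-s'/(2-s')}.$$
Choose $\lambda=2\Lambda(T/\alpha)^{1-s'/2}$. Since $\alpha\le T(\alpha/T)^{s'/2}$, the theorem follows for $s<\infty$.

### C.2 FOURIER DECAY

Take $\nu=1/T$. Consider all pairs $(q,f)=(Q(u;\cdot)-\rho,f_z)$ arising from valid instances. Both $qf$ and $f$ belong to $\mathcal K$. The cover in Appendix B.2 therefore yields a finite set of such pairs, of logarithmic size $\lesssim1$, that approximates both $qf$ and $f$ within $\nu$ for every pair. Let $\mathcal E$ consist of their first components. The first term of (7) is $\widetilde O(\sqrt T)$.

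Let $(\widetilde q,\widetilde f)$ be the first pair approximating $(q_u,f_z)$, and put $\widetilde g=\widetilde q\widetilde f$. Suppose $\mathcal M_{t,u}$ occurs and $|g_u(z_t)|>2\nu$. At $z_t$ we then have $|\widetilde g|>\nu$ and $|g_u|\le2|\widetilde g|$. Also $f_z\ge|g_u|>2\nu$, so $\widetilde f\le\frac32f_z$.

The value $\widetilde q(z_t)$ has the sign of $q_u(z_t)$. Hence $\widetilde q$, and with it $\widetilde g$, has a zero on the segment from $z_t$ to $\widehat z_t$. Since $\widetilde q$ is $L$-Lipschitz,
$$|q_u(z_t)|=\frac{|g_u(z_t)|}{f_z(z_t)}\le3|\widetilde q(z_t)|\le3L\delta_t .$$

Put $r=(\alpha/T)^{1/3}$. If $\delta_t>r/2$, this bound is at most $6L\delta_t^2/r$. If $\delta_t\le r/2$, it is at most $2Lr$, and moreover $z_t\in U(\widetilde g,r,1/T)$. By Lemma 3.2(c), the latter event has probability $\lesssim r$. The integral in (7) is thus $\lesssim1+\alpha/r+Tr^2\lesssim\alpha^{2/3}T^{1/3}$. $\square$
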